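# The Cost of Taking Turns in Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player zero-sum games, moving in turns helps: alternating gradient steps with one negative momentum term converge at the optimal rate. We determine what happens in general monotone games. We first prove that no stationary linear update rule with finite memory converges in all of them when the players take turns. This includes negative momentum and optimism, for every choice of parameters. Next, we show that negative momentum spread over many time scales restores global convergence, even with constraints, changing orders and stale observations. Finally, we prove matching lower bounds. In games with condition number $\kappa$, the best stationary rule with memory $p$ needs $\Theta(\kappa^{1+1/(2p+1)})$ rounds per digit of accuracy, and the best over all memory lengths needs $\Theta(\kappa\log\kappa)$.

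## 1 INTRODUCTION

Many learning problems involve several agents, each following the gradient of its own loss. Monotone games (Rosen, 1965) are the standard class in which such agents can hope to reach an equilibrium. The class contains convex-concave zero-sum games, convex potential games and their sums. When moves are simultaneous, one step of memory is enough. The optimistic gradient method (Popov, 1980) converges, and under strong monotonicity it needs $O(\kappa)$ rounds per digit, which is optimal (Gidel et al., 2019a; Azizian et al., 2020).

In practice, players often move in turns. In two-player zero-sum games this is an advantage (Gidel et al., 2019b; Zhang et al., 2022; Lee et al., 2024). In particular, Shugart et al. (2026) proved that alternating steps with negative momentum converge globally there, at the optimal rate in the strongly monotone case.

These works leave open whether the same method, or any other fixed rule played in turns, succeeds in general monotone games. To our knowledge, the best bounds for such rules were the $O(\kappa^2)$ of small gradient steps and the generic $\Omega(\kappa)$. We close this gap for every memory length:

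- We prove in §3 that every finite-memory rule fails in some two-player monotone game. With three players, a quadratic game with scalar actions suffices.
- We give in §4 a method with $p$ negative momentum terms and global complexity $O((p+1)\kappa^{1+1/(2p+1)})$ per digit. Its infinite-memory version drives the residual to zero in every smooth monotone game with an equilibrium.
- We show in §5 that these rates are optimal, and that the heavy-ball and optimistic methods need $\Omega(\kappa^2)$ rounds when played in turns.

| Rule | Simultaneous, monotone | In turns, two-player zero-sum | In turns, monotone (Thm. 4) |
|---|---|---|---|
| Heavy ball, best momentum | $\kappa^{3/2}$ | $\kappa$ | $\kappa^2$ |
| Best rule of memory $p\ge1$ | $\kappa$ | $\kappa$ | $\kappa^{1+1/(2p+1)}$ |
| Best rule of any memory | $\kappa$ | $\kappa$ | $\kappa\log\kappa$ |

*Table 1: Rounds per digit of accuracy, up to constants. The last column is new. See §6 for the others.*

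**Outline.** §2 defines the model, and §§3–5 state the results. §6 discusses earlier work. All proofs are in §A and §B.

## 2 BACKGROUND

**Notation.** Norms are Euclidean, and we identify $\mathbb C$ with $\mathbb R^2$. The strictly lower triangular part of a matrix $J$ is $J_<$. We set $\zeta=e^{-2\pi i/3}$, so that $\zeta+2\zeta^2=(-3+i\sqrt3)/2$. The letters $c,C$ denote positive constants that may change from line to line.

**Monotone games.** Player $i\in\{1,\dots,n\}$ has an action $x^i\in\mathbb R^{d_i}$ and a loss $\ell_i$. Let $F=(\nabla_{x^i}\ell_i)_i$. The class $\mathcal G_n(\mu,L)$ consists of the games where $F$ is $L$-Lipschitz and
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2 .$$
For $\mu>0$ there is a unique equilibrium $x^*$, and we put $\kappa=L/\mu$. A game is *quadratic* if $F$ is linear.

**Play in turns.** In round $t$, player $i$ observes its gradient at the current profile,
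$$g_t^i=F_i(x_{t+1}^1,\dots,x_{t+1}^{i-1},x_t^i,\dots,x_t^n),\tag{1}$$
and then moves. A *stationary rule of memory $p$* has fixed real coefficients and sets
$$x_{t+1}=x_t+\sum_{j=1}^p\beta_j(x_{t+1-j}-x_{t-j})-\sum_{j=0}^p\eta_jg_{t-j},\qquad t\ge0 .\tag{2}$$
Unless stated otherwise, all players use the same rule. Heavy ball has $p=1$ and $\eta_1=0$. The optimistic method has $p=1$, $\beta_1=0$ and $(\eta_0,\eta_1)=(2\eta,-\eta)$.

A *trajectory* may begin with any initial memory $(x_t,g_t)_{t<0}$. A *cold start* has $x_t=x_0$ and $g_t=0$ for $t<0$. A rule *attains the rate* $\delta>0$ if $\|x_t-x^*\|=O(e^{-\delta t})$ along every trajectory of every game in $\mathcal G_n(\mu,L)$. Its *complexity* is the infimum of $1/\delta$ over the rates it attains.

**The symbol of a rule.** Put $B(w)=1-\sum_j\beta_jw^j$, $H(w)=\sum_j\eta_jw^j$ and
$$\Phi(z)=\frac{(z-1)B(1/z)}{H(1/z)},\qquad \Psi(s)=\big(\Phi(e^s)+\mu\big)e^{-s/2}.$$
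If $H(1)=0$, every constant sequence is a trajectory and the rule fails trivially. We therefore assume $H(1)\ne0$, so that $\Phi(1)=0$. Whenever $\Phi(z)$ is finite, the sequences $x_t=z^tX$ and $g_t=-\Phi(z)x_t$ satisfy (2).

We say that a game with equilibrium $0$ has a *mode of exponent $s$* if, for some $X\ne0$, it has the trajectory $e^{st}X$ (actions in $\mathbb C$) or $\Re(e^{st}X)$ (real actions).

## 3 FINITE MEMORY FAILS

The following proposition turns a property of the symbol into a bad game.

**Proposition 1.** *There is an absolute constant $c_0\in(0,1/100]$ such that the following holds whenever $\mu\le c_0L$, $0<|s|\le c_0$ and $|\Psi(s)|\le c_0L$.*

*(a) If $\Re\Psi(s)\le0$, some quadratic game in $\mathcal G_2(\mu,L)$ has a mode of exponent $s$.*

*(b) If $s=i\omega$ with $\omega>0$ and $\Re\Psi(i\omega)\le L\omega/500$, then some game in $\mathcal G_2(\mu,L)$, and some quadratic game in $\mathcal G_3(\mu,L)$, have a mode of exponent $s$.*

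One can read $\Re\Psi(i\omega)$ as the damping of an oscillation of frequency $\omega$. Part (a) uses a zero-sum game and only asks that the damping be positive. Part (b) adds a convex loss shared by the players. They evaluate it at different profiles, and it can push every one of them outwards with a force proportional to the speed of play. The damping must therefore be of order $L|\omega|$. A finite-memory rule supplies only $O(\omega^2)$.

**Theorem 1.** *Fix $L>0$.*

*(a) For every rule of finite memory, there are $\mu>0$ and a game in $\mathcal G_2(\mu,L)$ with a trajectory that does not converge to the equilibrium.*

*(b) Let three players use possibly different finite-memory rules, each with $B(1)H(1)>0$. There are $\mu>0$ and a quadratic game in $\mathcal G_3(\mu,L)$, with actions in $\mathbb R$, whose cold-start trajectory is unbounded for almost every $x_0$.*

The condition in (b) says that the effective step size $H(1)/B(1)$ is positive. It holds for heavy ball with any $\eta_0>0$ and $\beta_1<1$, and for the optimistic method with any $\eta>0$.

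## 4 NEGATIVE MOMENTUM AT MANY TIME SCALES

To obtain damping of order $|\omega|$, each player keeps $p$ moving averages of its past displacements and subtracts all of them:
$$\begin{aligned}
x_{t+1}&=\Pi_{\mathcal X}\Big(x_t-\eta g_t-\sum_{k=1}^pm_t^k\Big),\\
m_{t+1}^k&=(1-\nu_k)m_t^k+\nu_k(x_{t+1}-x_t),\qquad \nu_k=\frac1{1+M^{2k}} .
\end{aligned}\tag{3}$$
Here $M\ge2$. The $k$-th average damps the frequencies between $M^{-2k-1}$ and $M^{-2k+1}$.

In this section we allow a more general model. The set $\mathcal X$ is a product of closed convex action sets, $x_0\in\mathcal X$, and $F$ need only be defined on $\mathcal X$. Observations are *$\tau$-stale*: $g_t^i=F_i(\tilde x)$, where each block $\tilde x^j$ is any one of $x^j_{t+1-\tau},\dots,x^j_{t+1}$, with $x_t=x_0$ for $t<0$. These choices may depend arbitrarily on $i$, $j$ and $t$. The case $\tau=1$ covers (1), simultaneous play, and orders that change from round to round.

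**Theorem 2.** *Let $\mu>0$ and $Q=1000\,\tau\sqrt n\,\kappa$. For $p\ge0$ with $2^{2p+1}\le Q$, set*
$$M=Q^{1/(2p+1)},\qquad \eta=\frac1{\mu MQ},\qquad T=6(p+1)MQ .$$
*If all $m_0^k=0$, the iterates of (3) satisfy*
$$\|x_t-x^*\|\le400\,T\,(1+1/T)^{-t/2}\,\|x_0-x^*\| .$$
*For arbitrary $m_0^k$, the same rate holds with a different prefactor.*

A single slow average already improves $\kappa^2$ to $\kappa^{4/3}$. The largest admissible $p$ has $M\le8$ and gives $T=O(Q\log Q)$.

With infinitely many averages, strong monotonicity is no longer needed. The total weight on the displacement made $j$ rounds earlier is then of order $-1/j$. Let $\operatorname{res}(x)$ be the distance from $0$ to $F(x)+\mathcal N_{\mathcal X}(x)$, where $\mathcal N_{\mathcal X}$ is the normal cone.

**Theorem 3.** *Let $F$ be monotone and $L$-Lipschitz, with an equilibrium $x^*$. Run (3) with $p=\infty$, $M=2$, $m_0^k=0$ and $\eta=1/(4000\,\tau\sqrt n\,L)$. Then $\operatorname{res}(x_t)\to0$, and for an absolute constant $C$,*
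$$\min_{1\le t'\le t}\operatorname{res}(x_{t'})\le C\,\tau\sqrt n\,L\,\|x_0-x^*\|\,\frac{\log(2t)}{\sqrt t}.$$

In particular, this one method converges to $x^*$ in $\mathcal G_n(\mu,L)$ for every $\mu>0$. By Thm. 1, no rule of finite memory does so.

## 5 OPTIMAL RATES

We return to unconstrained play in turns. There, (3) is a stationary rule of memory $p$, and no other rule makes better use of that memory.

**Theorem 4.** *Fix $n\ge2$ and let $\kappa\to\infty$. The coefficients of a rule may depend on $\mu$, $L$ and $n$.*

*(a) For each fixed $p\ge0$, the best complexity among rules of memory $p$ is $\Theta(\kappa^{1+1/(2p+1)})$.*

*(b) The best complexity over all $p$ is $\Theta(\kappa\log\kappa)$. It is attained with $p=O(\log\kappa)$.*

*(c) Heavy ball and the optimistic method have complexity $\Omega(\kappa^2)$ for every choice of their parameters.*

*For $n\ge3$, the lower bounds hold even if the rate is required only on quadratic games and from cold starts.*

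Part (c) reverses the ranking known for zero-sum games. In general monotone games, both methods are slower in the worst case when played in turns than when played simultaneously.

Stationarity matters for the lower bounds. Players who share a round counter can stand still in every second round and so imitate simultaneous play. Thm. 4 measures the cost of using the same linear update in every round, as the usual methods do.

## 6 RELATED WORK

**Alternation and negative momentum.** Gidel et al. (2019b) proved that alternating steps with negative momentum converge on bilinear games. Prop. 1(a) extends their characteristic equation to general rules. Zhang et al. (2022) and Lee et al. (2024) quantified the benefit of alternation for strongly convex-concave objectives. Nan et al. (2026) proved an $O(1/T)$ ergodic rate in matrix games. The closest result is that of Shugart et al. (2026), which gives the zero-sum upper bounds in Table 1. Thm. 1 shows that it cannot extend to monotone games. The simultaneous $\kappa^{3/2}$ entry is due to Zhang and Wang (2021) and Zhang et al. (2021).

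**Cyclic and asynchronous methods.** Song and Diakonikolas (2023) obtain linear dependence on $\kappa$ with a cyclic method whose correction term also uses gradients at the end-of-round profile. That feedback is not available in (1). Classical analyses with stale observations use contraction in a block-maximum norm (Bertsekas and Tsitsiklis, 1989) or cocoercivity (Peng et al., 2016). Thm. 1(b) is reminiscent of the divergence of three-block ADMM (Chen et al., 2016).

**Techniques.** Stationary rules follow the model of Arjevani et al. (2016). Azizian et al. (2020) and Ugrinovskii et al. (2023) use complex analysis to bound the rates of first-order methods. Our two-player orbit adapts the squared-distance construction that Goujaud et al. (2023) used to make heavy ball cycle.

The upper bounds use a multiplier in the sense of Zames and Falb (1968), a tool brought to optimization by Lessard et al. (2016). Ours combines monotonicity inequalities at dyadic lags. Zhang et al. (2021) consider such lagged inequalities for games. Geometrically spaced time scales appear in the rational approximation of $|x|$ (Newman, 1964) and in positive-momentum methods (Lucas et al., 2019; Yarotsky, 2025). Each $m^k$ in (3) can also be read as a pull towards a slowly moving anchor, as in Abe et al. (2024).

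## 7 CONCLUSION

Taking turns in a monotone game creates a destabilizing force that is of first order in the speed of play. No fixed finite memory cancels it at all frequencies. Negative momentum at logarithmically many time scales cancels it at all relevant ones, at the cost of a factor $\log\kappa$ that no stationary rule avoids. We have not optimized the constants or the dependence on $n$. The exact exponents for players who use different rules remain open.

## A LEMMAS AND DEFINITIONS

The first lemma shows that cold starts excite the modes of a quadratic game. Let $F(x)=Jx$ with $J$ invertible and with actions in $\mathbb R$ or $\mathbb C$. If player $i$ has symbol $\Phi_i$, put
$$\mathcal T(z)=\operatorname{diag}(\Phi_i(z))+J+(z-1)J_< .$$
By (1), a nonzero solution of $\mathcal T(e^s)X=0$ gives a mode of exponent $s$. All our quadratic examples arise in this way.

**Lemma 1.** *Let $\delta\ge0$, $\Re s>-\delta$ and $e^s\ne1$. If $\mathcal T(e^s)$ is finite and singular, the cold-start trajectory is $O(e^{-\delta t})$ only for $x_0$ in a proper subspace.*

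*Proof.* Let $Y(w)=\sum_{t\ge0}(x_t-x_0)w^t$. By (1),
$$\sum_{t\ge0}g_tw^t=\frac{Jx_0}{1-w}+\big(J+(1/w-1)J_<\big)Y(w).$$
By (2), the same series equals $-\operatorname{diag}(\Phi_i(1/w))Y(w)$. Hence $\mathcal T(1/w)Y(w)=-Jx_0/(1-w)$.

If $x_t=O(e^{-\delta t})$, then $Y$ continues analytically to $\{|w|<e^\delta\}\setminus\{1\}$. Taking $w=e^{-s}$ puts $Jx_0$ in the range of $\mathcal T(e^s)$. This range is a proper complex subspace, so it does not contain $\mathbb R^n$. ∎

The second lemma constructs the multiplier. For $Q\ge1$, define
$$D(w)=\frac1Q+|1-w|,\qquad N(w)=\frac1Q+\sum_{k\in\{1,2,4,\dots\},\ k\le Q}\frac{|1-w^k|^2}{k}.$$

**Lemma 2.** *If $|1-r|\le1/Q$ and $r^Q\le1.05$, then $D/6\le N\le9D$ on the circle $|w|=r$.*

*Proof.* Write $w=re^{i\omega}$ with $|\omega|\le\pi$, and let $d=|1-w|$. We have $|1-w^k|\le1.05\min(kd,2)$. The dyadic sum of $\min(kd^2,4/k)$ is at most $8d$, so $N\le9D$.

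For the other bound, note that $D\le|\omega|+2/Q$. If $|\omega|\le\pi/Q$, then $D\le6/Q\le6N$. Otherwise some dyadic $k\le Q$ has $\pi/2<k|\omega|\le\pi$. For this $k$ we have $|1-w^k|\ge1$, so $N\ge1/Q+|\omega|/\pi\ge D/\pi$. ∎

The third lemma is the main estimate for (3). Translate so that $x^*=0$. For $t\ge1$ let $v_t=x_t-x_{t-1}$ and $e_t=g_{t-1}-F(x_t)$, and let $v_t=0$ for $t\le0$. The optimality condition of the projection gives $a_t\in F(x_t)+\mathcal N_{\mathcal X}(x_t)$ such that
$$v_t+\sum_km^k_{t-1}+\eta a_t=-\eta e_t .\tag{4}$$
By Cauchy–Schwarz in each block, every profile observed in round $t-1$ is within squared distance $\tau\sum_{0\le l<\tau}\|v_{t-l}\|^2$ of $x_t$. Therefore
$$\|e_t\|^2\le nL^2\tau\sum_{0\le l<\tau}\|v_{t-l}\|^2 .\tag{5}$$

Set $(y_t,u_t)=(x_t,a_t-\mu x_t)$ for $t\ge1$, and $(y_t,u_t)=(0,0)$ for $t\le0$. Since $0$ is an equilibrium, monotonicity gives
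$$\langle u_t-u_{t'},y_t-y_{t'}\rangle\ge0\qquad\text{for all }t,t'\in\mathbb Z .\tag{6}$$

Let $Y,U,V,E$ be the power series with coefficients $y_t,u_t,v_t,e_t$ for $t\ge1$. Then $V=(1-w)Y-wx_0$, and (4) becomes
$$(P+\eta\mu)Y+\eta U=f-\eta E,\qquad P=(1-w)K,\tag{7}$$
where
$$K(w)=1+\sum_k\frac{\nu_kw}{1-(1-\nu_k)w},\qquad f(w)=wK(w)x_0-\sum_k\frac{w\,m_0^k}{1-(1-\nu_k)w}.$$
We use the real $L^2$ inner product on $|w|=r$, normalized so that $\|Y\|^2=\sum_tr^{2t}\|y_t\|^2$. Put $\Lambda=2\tau\sqrt n\,L$. If $r^\tau\le2$, then (5) gives $\|E\|\le\Lambda\|V\|$.

**Lemma 3.** *Let $r,Q$ be as in Lemma 2, with $r^\tau\le2$. Suppose that $K$ and $f$ are analytic on $|w|\le r$, and that*
$$\Re P+\eta\mu\ge108\,\eta\Lambda D\quad\text{on }|w|=r .\tag{8}$$
*Put $\Gamma=\|f\|/(\eta\Lambda)+r\|x_0\|$. Then $\|Y\|\le Q\Gamma$ and $\|V\|\le\Gamma+r\|x_0\|$.*

*Proof.* Fix a horizon, and after it continue the sequence by solving (4) with $e_t=0$. Each such step is a strongly monotone Lipschitz variational inequality, so it has a solution. Relations (5)–(7) still hold, and $E$ is now a polynomial. Since the horizon is arbitrary, it suffices to bound the modified sequence.

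We first check that its norms are finite. Let $Y_S$ be the truncation of $Y$ at degree $S$. The coefficients of $PY$ up to degree $S$ depend only on $Y_S$. Pairing the coefficients of (7) with $Y_S$, and using (6) and (8), gives
$$\frac{108\,\eta\Lambda}{Q}\|Y_S\|^2\le\|f-\eta E\|\,\|Y_S\| .$$
Hence $\|Y\|<\infty$, and then $\|U\|<\infty$ by (7).

By (6),
$$\langle U,NY\rangle=\frac1Q\langle U,Y\rangle+\sum_k\frac1k\big\langle(1-w^k)U,(1-w^k)Y\big\rangle\ge0 .$$
Now pair (7) with $NY$. Lemma 2 and (8) give
$$18\,\eta\Lambda\|DY\|^2\le9\,\|DY\|\,\big(\|f\|+\eta\Lambda\|V\|\big).$$
Since $\|V\|\le\|DY\|+r\|x_0\|$, we obtain $\|DY\|\le\Gamma$. Both claims follow, using $D\ge1/Q$. ∎

The last lemma measures the damping that (3) provides.

**Lemma 4.** *Let $|w|=r$, $d=|1-w|$ and $\gamma=r^2-1$. If $p<\infty$ and $0\le\gamma\le M^{-2p}$, then $K$ and $f$ are analytic on $|w|\le r$, and on the circle*
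$$|K|\le1+3p,\qquad \Re P\ge\frac{d-M^{-2p-1}}{4M}-3(p+1)\gamma .$$
*If $p=\infty$ and $r<1$, then $\Re P\ge d/(4M)$.*

*Proof.* Put $q=1-w$ and $\varepsilon_k=M^{-2k}$, so that $\sum_k\varepsilon_k\le1/3$. Then
$$K=1-\sum_k\varepsilon_k+\sum_k\frac{\varepsilon_k(1+\varepsilon_k)}{q+\varepsilon_k},$$
and on the circle
$$\Re q=\frac{d^2-\gamma}{2},\qquad \Re\frac{q}{q+\varepsilon_k}=\frac{d^2+\varepsilon_k\Re q}{|q+\varepsilon_k|^2}.$$
In the first case the poles $w=1+\varepsilon_k$ lie outside the closed disc, and $\varepsilon_k/2\le|q+\varepsilon_k|\le d+\varepsilon_k$. This bounds $|K|$ and gives
$$\Re P+3(p+1)\gamma\ \ge\ \frac{d^2}4+\sum_k\frac{\varepsilon_kd^2}{(d+\varepsilon_k)^2}\ \ge\ \frac d4\Big[d+\sum_k\min\Big(\frac d{\varepsilon_k},\frac{\varepsilon_k}d\Big)\Big].$$
The intervals $[1/M,\infty)$ and $[\varepsilon_k/M,M\varepsilon_k]$ cover $[M^{-2p-1},\infty)$. On this range the bracket is at least $1/M$, and elsewhere it is nonnegative.

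In the second case $\Re q\ge d^2/2$, so the same bound holds without the term in $\gamma$. The intervals now cover $(0,\infty)$. ∎

## B PROOFS OF THE THEOREMS AND PROPOSITIONS

### B.1 Proof of Prop. 1

**A family of two-player games.** Let the actions be $x,y\in\mathbb C$. Let $h$ be convex with an $(L/10)$-Lipschitz gradient and $\nabla h(0)=0$. Assume that $h$ is invariant under joint rotations and under exchanging $x$ and $y$. For $a\ge\mu$ and $\sigma\in\mathbb R$, set
$$\ell_1=\tfrac a2|x|^2+\langle x,i\sigma y\rangle+h,\qquad \ell_2=\tfrac a2|y|^2-\langle x,i\sigma y\rangle+h .$$
Then $F=(ax+i\sigma y,\ ay+i\sigma x)+\nabla h$. It vanishes at $0$, is $a$-strongly monotone, and is $(a+|\sigma|+L/10)$-Lipschitz.

Consider the sequence $e^{st}X$ with $X=(e^{-s/4},e^{s/4})$, where either $h=0$ or $s$ is imaginary. Player 1 observes the profile $e^{st}X$. Player 2 observes $e^{st+s/2}X$ with its two entries exchanged. By symmetry, the condition $g_t^i=-\Phi(e^s)x_t^i$ is the same for both players:
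$$\Psi(s)+b+(a-\mu)e^{-s/2}+i\sigma=0,\qquad b:=e^{-s/4}\nabla_xh(X).\tag{9}$$
We have $\Re e^{-s/2}\ge1/2$ and $|e^{-s/2}|\le2$. So if $\Re(\Psi+b)\le0$, then (9) has a solution with $a\ge\mu$ and $a-\mu+|\sigma|\le7|\Psi+b|$. If moreover $|b|\le L/40$, the game belongs to $\mathcal G_2(\mu,L)$. Taking $h=0$ proves (a).

**Part (b) for two players.** Let $\varepsilon=\omega/4$, and use coordinates $(u,v)$ defined by $(x,y)=(u+v,u-v)$. Then $X_u=\cos\varepsilon$ and $X_v=-i\sin\varepsilon$. Define
$$G_u=(1+\tfrac i4)\tan^2\!\varepsilon\;X_u,\qquad G_v=(\tfrac12-\tfrac i4)X_v,\qquad A=X-G .$$
Let $\mathcal C$ be the convex hull of the points $e^{i\phi}(A_u,\pm A_v)$ for $\phi\in\mathbb R$. Put $h=\frac L{20}\operatorname{dist}(\cdot,\mathcal C)^2$. Since $0\in\mathcal C$, this function has all the properties required above.

We claim that $A$ is the projection of $X$ onto $\mathcal C$. Compute
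$$\alpha:=\overline{G_u}A_u=\big(1-\tfrac{17}{16}\tan^2\varepsilon-\tfrac i4\big)\sin^2\varepsilon,\qquad \alpha':=\overline{G_v}A_v=\big(\tfrac3{16}+\tfrac i4\big)\sin^2\varepsilon .$$
The sum $\alpha+\alpha'$ is real and positive. Also $\Re(\alpha\overline{\alpha'})>0$, so $|\alpha\pm\alpha'|\le\alpha+\alpha'$. The inner product of $G$ with a generating point of $\mathcal C$ is therefore
$$2\Re\big(e^{i\phi}(\alpha\pm\alpha')\big)\le2(\alpha+\alpha')=\langle G,A\rangle,$$
which proves the claim.

It follows that $\nabla h(X)=\frac L{10}G$, and so
$$b=\tfrac L{10}\,e^{-i\varepsilon}\sin\varepsilon\,\big(-\tfrac14-\tfrac i2+(1+\tfrac i4)\tan\varepsilon\big).$$
For $\varepsilon\le1/4$ this gives $|b|\le L/40$ and
$$\Re b=\tfrac L{10}\sin\varepsilon\,\big(-\tfrac14\cos\varepsilon+\tfrac12\sin\varepsilon+\tfrac14\sin\varepsilon\tan\varepsilon\big)\le-\frac{L\sin\varepsilon}{100}\le-\frac{L\omega}{500}.$$
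Thus $\Re(\Psi+b)\le0$, and (9) has an admissible solution.

**Part (b) for three players.** Number the players $0,1,2$. Any real matrix $J$ defines a quadratic game with scalar actions, through $\ell_k=\frac12J_{kk}(x^k)^2+\sum_{l\ne k}J_{kl}x^kx^l$.

For $\lambda\in\mathbb C$, let $j(w)=j_0+j_1w+j_2w^2$ be the real polynomial with $j(1)=L$ and $j(\zeta)=\lambda$. The circulant matrix $J_{kl}=j_{(l-k)\bmod3}$ is normal, with eigenvalues $L,\lambda,\bar\lambda$. Along the sequence $x_t^k=w^{3t+k}$, (1) gives $g_t=j(w)x_t$. We take $w=\zeta e^{i\omega/3}$, so it remains to solve $j(w)=-\Phi(e^{i\omega})$.

By Lagrange interpolation,
$$j(w)=\tfrac L3(1+w+w^2)+\lambda+O(\omega|\lambda|),$$
where the error is real-linear in $\lambda$. For small $c_0$ there is thus a solution
$$\lambda=\mu-\Psi(i\omega)-\tfrac L3(1+w+w^2)+O(c_0L\omega).$$
Since $1+w+w^2=(\zeta+2\zeta^2)i\omega/3+O(\omega^2)$, we get $|\lambda|=O(c_0L)$ and
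$$\Re\lambda-\mu\ge L\omega\big(\tfrac{\sqrt3}{18}-\tfrac1{500}-O(c_0)\big).$$
For small enough $c_0$, the game belongs to $\mathcal G_3(\mu,L)$. ∎

### B.2 Proof of Thm. 1

**(a)** Since $\Phi(1)=0$ and $\Phi'(1)$ is real, we have $\Re\Psi(i\omega)\le\mu+O(\omega^2)$ and $|\Psi(i\omega)|\le\mu+O(\omega)$. Apply Prop. 1(b) with $\omega$ small and $\mu=L\omega/1000$.

**(b)** For $k=0,1,2$ we have $\Phi_k(e^s)=\theta_ks+O(s^2)$ with $\theta_k>0$. Let $\Theta=\operatorname{diag}(\theta_k)$, $v=(\sqrt{\theta_k})_k$ and $X=(\zeta^k/\sqrt{\theta_k})_k$. The vectors $\Re X$ and $\Im X$ span $v^\perp$.

Put $S=\epsilon vv^\top$ with $\epsilon=L/(2\|v\|^2)$, so that $SX=0$. We seek $J=S+W$ with $W$ real and $Wv=0$. The equation $\mathcal T(e^s)X=0$ reads
$$WX+(e^s-1)W_<X=-\operatorname{diag}(\Phi_k(e^s))X-(e^s-1)S_<X .$$
The map $W\mapsto WX$ is a real-linear bijection from these matrices onto $\mathbb C^3$. For small $s$ there is therefore a solution, with $W=O(|s|)$ and
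$$WX=-s(\Theta+S_<)X+O(|s|^2).$$
Direct computation gives
$$X^\top(\Theta+S_<)X=0,\qquad b:=X^*(\Theta+S_<)X=3+\epsilon(\zeta+2\zeta^2)\notin\mathbb R .$$
Hence, for $y=\Re(\alpha X)\in v^\perp$,
$$y^\top Jy=\tfrac12\Re\big(|\alpha|^2X^*WX+\alpha^2X^\top WX\big)=\tfrac12|\alpha|^2\big(-\Re(sb)+O(|s|^2)\big).$$

Because $b$ is not real, there is a ray on which $\Re s>0$ and $\Re(sb)<0$. Let $s\to0$ along it. The quadratic form of $J$ is at least $c|s|$ on unit vectors of $v^\perp$. It tends to $L/2$ on $v/\|v\|$, and its cross terms are $O(|s|)$. For small $s$ it is thus positive definite, and $\|J\|\le L$. Lemma 1 with $\delta=0$ concludes the proof. ∎

### B.3 Proof of Thm. 2

Take $\gamma=1/T$ and $r=\sqrt{1+\gamma}$. Then $\gamma\le M/Q=M^{-2p}$, $r-1\le1/Q$, and $r^\tau\le r^Q\le e^{1/24}<1.05$. Also $\eta\Lambda=1/(500M)$. By Lemma 4,
$$\Re P+\eta\mu\ge\frac{d-1/Q}{4M}-\frac1{2MQ}+\frac1{MQ}=\frac D{4M}\ge108\,\eta\Lambda D .$$
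Lemma 3 gives $r^t\|x_t\|\le Q\Gamma$ for all $t\ge1$, whatever the $m_0^k$.

If all $m_0^k=0$, then $\|f\|\le r(1+3p)\|x_0\|\le4(p+1)\|x_0\|$. Hence $Q\Gamma\le2001(p+1)MQ\|x_0\|\le400\,T\|x_0\|$. ∎

### B.4 Proof of Thm. 3

Take $\mu=0$, $r\in(0,1)$ and $Q=1/(1-r)$. On the circle $d\ge1/Q$, so $D\le2d$. Since $\eta\Lambda=1/2000$, Lemma 4 gives $\Re P\ge D/16\ge108\,\eta\Lambda D$.

For $j\ge1$, the coefficient of $w^j$ in $K$ is $K_j=\sum_k\nu_k(1-\nu_k)^{j-1}$. Splitting this sum at $4^k=j$ shows that $K_j\le C/j$. Thus $\|f\|\le C\|x_0\|$ uniformly in $r$. Applying Lemma 3 and letting $r\uparrow1$ yields
$$\sum_t\|v_t\|^2\le C\|x_0\|^2,\qquad \sum_t\|e_t\|^2\le C\Lambda^2\|x_0\|^2 .$$

By (4), $\eta a_t=-\sum_{j\ge0}K_jv_{t-j}-\eta e_t$. A convolution of two square-summable sequences tends to zero, so $a_t\to0$. Young's inequality gives
$$\Big(\sum_{t'=1}^t\|a_{t'}\|^2\Big)^{1/2}\le C\Lambda\log(2t)\,\|x_0\| .$$
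Both claims follow from $\operatorname{res}(x_t)\le\|a_t\|$. ∎

### B.5 Proof of Thm. 4

**Upper bounds.** Without constraints, (3) has the form (2) with
$$H(w)=\eta\prod_k\big(1-(1-\nu_k)w\big),\qquad B=HK/\eta .$$
Both are polynomials of degree at most $p$. An arbitrary initial memory adds a polynomial of degree less than $p$ to the generating-function form of (2). The $\nu_k$ are distinct, so by partial fractions this amounts to a choice of the $m_0^k$. Thm. 2 now gives the upper bounds in (a) and (b).

**A function with positive real part.** Suppose that a rule attains the rate $\delta$. We may assume $\delta\le1/\kappa$: smaller rates are also attained, and the bounds below exclude $\delta=1/\kappa$ for large $\kappa$. Put $\xi=1/(\kappa\delta)\ge1$. We must bound $\xi$ from below.

The games of Prop. 1 extend to $n$ players by adding decoupled ones. Hence none of them can have a mode with $\Re s>-\delta$. For $n\ge3$, Lemma 1 gives this conclusion for the quadratic examples using only cold starts.

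Let $L'=c_0L/2$ and $\Omega=\{|s|<c_0,\ \Re s>-\delta\}$. Define
$$Z=\frac{\Psi}{\Psi+L'},\qquad\text{so that}\qquad \Re Z=\frac{|\Psi|^2+L'\,\Re\Psi}{|\Psi+L'|^2}.$$
At a point of $\Omega$ where $|\Psi|\le2L'$, Prop. 1(a) and $\Psi(0)=\mu$ give $\Re\Psi>0$, and then $\Re Z\ge\Re\Psi/(9L')$. At all other points, including poles of $\Psi$, we have $\Re Z\ge2/9$. So $Z$ is holomorphic with positive real part on $\Omega$, and it is real on the real axis. By Prop. 1(b) and conjugation,
$$\Re Z(i\omega)\ge c|\omega|\quad(|\omega|<c_0),\qquad\text{while}\qquad Z(0)\le C/\kappa .\tag{10}$$

Let $\rho=c_0/2$. The map $\chi(s)=(s+\delta)/(1-(s+\delta)^2/\rho^2)$ sends the half-disc $\{\Re s>-\delta,\ |s+\delta|<\rho\}\subset\Omega$ conformally onto the right half-plane. Harnack's inequality there gives
$$Z(s)\le Z(0)\frac{\chi(s)}{\chi(0)}\le C\xi s\qquad(\delta\le s\le\rho/4).\tag{11}$$
We have $\Psi=L'Z/(1-Z)$ and $\mu=L\xi\delta$. Hence there is an absolute $c_1\in(0,\rho/4]$ such that
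$$|\Phi(e^s)|\le CL\xi s\qquad(\delta\le s\le R:=c_1/\xi).\tag{12}$$
All constants so far are absolute.

**Lower bound in (b).** Consider the harmonic function $h(s)=\Re\big(s\log(1/s)+2s^2-4s\big)$ on the right half of the unit disc. On the imaginary axis, $h(i\omega)\le\pi|\omega|/2$. On the arc,
$$h(e^{i\phi})=\phi\sin\phi-2+4\cos^2\phi-4\cos\phi<0 .$$
By (10) and the maximum principle, $\Re Z(s)\ge c\,h(s/c_0)$ for $\Re s>0$ and $|s|<c_0$. At $s=\delta$, (11) then gives $\delta(\log(c_0/\delta)-4)\le C\xi\delta$. Since $\delta\le1/\kappa$, we obtain $\xi\ge c\log\kappa$.

**Lower bound in (a).** Constants may now depend on $p$. The function $\varphi(u)=\Phi(1+u)$ is real rational, with numerator of degree at most $p+1$ and denominator of degree at most $p$. By (12), $|\varphi(u)|\le CL\xi u$ on $[2\delta,R]$.

This bound extends to circles away from the poles. Suppose that $4\delta\le r\le R$ and that no pole has modulus in $(r/4,2r)$. The modulus of the reduced denominator then varies by a factor at most $5^p$ on $r/2\le|u|\le r$. By equivalence of norms and scaling, the maximum modulus of the numerator on $|u|=r$ is at most $C$ times its maximum modulus on $[r/2,r]$. Hence
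$$\max_{|u|=r}|\varphi(u)|\le CL\xi r .\tag{13}$$

*Claim. If $2\delta\le a<b\le R$ and no pole has modulus in $(a,b)$, then $b/a\le C\xi^2$.*

We may assume that $b/a$ exceeds a large constant. Apply Cauchy's estimates to the Laurent series of $\varphi$, using (13) at the radii $4a$ and $b/2$. This gives
$$\varphi(u)=\varphi_1u+O\big(L\xi(a+|u|^2/b)\big)\qquad(8a\le|u|\le b/4),\tag{14}$$
with $\varphi_1$ real and $|\varphi_1|\le CL\xi$.

Take $u=e^{i\omega}-1$ with $\omega=\sqrt{ab}$. Since $ue^{-i\omega/2}$ is imaginary, the linear term contributes nothing to $\Re\Psi(i\omega)$. Using $\mu\le L\xi a$ and $\xi b\le c_1$, we find
$$\Re\Psi(i\omega)\le CL\xi a,\qquad |\Psi(i\omega)|\le CL\xi\omega\le CL\sqrt{a/b}\le c_0L .$$
Prop. 1(b) forces $\sqrt{ab}\le C\xi a$, which proves the claim.

We now count poles with multiplicity. If fewer than $p$ poles lie in $|u|\le R$, their moduli cut $[2\delta,R]$ into at most $p$ intervals. The claim gives $c_1\kappa/2=R/(2\delta)\le C\xi^{2p}$.

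Otherwise exactly $p$ poles lie there. Then there are no others, and $\varphi(u)=O(|u|)$ at infinity. Let $a$ be the maximum of $2\delta$ and the moduli of the poles. The claim gives $a\le C\delta\xi^{2p}$.

We show that also $a\ge c/\xi^2$. Let $\omega=c_2/\xi$ for a small constant $c_2\le c_1$. If $a>\omega/10$, we are done. If not, the Laurent series in $|u|>a$ has no terms of degree above one. So (14) holds for all $|u|\ge8a$, without the term $|u|^2/b$. It gives $|\Psi(i\omega)|\le Cc_2L\le c_0L$ and $\Re\Psi(i\omega)\le CL\xi a$. Prop. 1(b) forces $\omega\le C\xi a$, as required.

Combining the two bounds on $a$ with $\delta=1/(\kappa\xi)$ gives $\kappa\le C\xi^{2p+1}$. In both cases, therefore, $\xi\ge c\,\kappa^{1/(2p+1)}$.

**Part (c).** Both methods have $\Phi(z)=(z-1)k(1/z)/\eta$, with $k(w)=1-\beta w$ for heavy ball and $k(w)=1/(2-w)$ for the optimistic method. Convergence on $F(x)=\mu x$ requires $\eta>0$, and also $|\beta|<1$ for heavy ball.

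For $0<\omega\le1$ we then have $\arg k(e^{-i\omega})\in[-\omega,\pi/2]$ and $|k(e^{-i\omega})|\le2k(e^{-\omega})$. Consequently
$$\Re\Psi(i\omega)\le\mu+\omega|\Phi(e^{i\omega})|,\qquad |\Phi(e^{i\omega})|\le2\Phi(e^\omega).$$
Take $\omega=1000/\kappa\ge\delta$. By Prop. 1(b), either $|\Psi(i\omega)|>c_0L$ or $\Re\Psi(i\omega)>2\mu$. In both cases $\Phi(e^\omega)\ge cL$.

If $\omega\le R$, then (12) gives $\xi\omega\ge c$. If $\omega>R$, the same holds by the definition of $R$. Hence $\xi\ge c\kappa$, that is, $1/\delta\ge c\kappa^2$. ∎
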